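# Counting the Solutions of the Discrete-Time Covariance Steering Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**—The optimal control that steers the covariance of a discrete-time linear system with invertible state matrices is obtained from one solution of a Riccati equation coupled to a Lyapunov equation. This paper asks how many other solutions there are and what they mean. First, for generic systems whose input and noise matrices have full row rank, we give an explicit formula for the number of complex solutions in every dimension $n$ and for every horizon $N$. This number is a polynomial of degree $n(n+1)/2$ in $N$. It bounds the number of isolated solutions without any rank condition, and its leading term is correct for generic time-varying systems with any number of inputs and noise channels. Then, for controllable systems, we identify the real solutions with the stationary feedback gains that have a nonsingular closed loop. We deduce that a locally optimal gain is globally optimal whenever the closed-loop and open-loop transition matrices have determinants of the same sign. Finally, for invertible input matrices and nondegenerate noise, we show that a non-global local minimizer always exists and that, generically, at least $2^n$ solutions are real.

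**Index Terms**—Covariance steering, Riccati difference equation, Schubert calculus, local minimizer.

## I. Introduction

Covariance control treats the second moment of the state as a design specification. The subject began with the assignment of stationary covariances [1] and was later extended to finite horizons, in continuous time [2] and in discrete time [3], [4]. For the discrete-time problem, Liu, Rapakoulias, and Tsiotras [5] proved that the optimal control exists and is unique under invertibility and reachability assumptions. They obtain it from a Riccati equation and a Lyapunov equation with split boundary conditions, which have exactly one solution that satisfies a certain positivity property.

Solutions without this property have appeared in problems that admit a closed form. In continuous time with matching input and noise channels, two solutions are exhibited in [2] and one is discarded. The same happens in the maximum entropy problem of [6]. In both cases, the extra solution comes from the sign of a matrix square root. No such formula is available for the equations of [5], and their other solutions do not seem to have been studied. These solutions matter for computation. Each real one is a root for the Newton iteration of [5] and, as we show, a stationary point for methods that optimize the gains directly. Nonconvex formulations of related steering problems are studied in [7], [8].

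Counting questions of this type have classical answers for other design equations. A generic algebraic Riccati equation has $2^n$ complex symmetric solutions (see [9] for its geometry). The number of output feedback laws that place prescribed poles is the degree of a Grassmannian [10]. The algebraic degree of semi-definite programming is also known [11], [12]. That formula assumes generic linear constraints, so it does not apply to the structured program of [4], [5].

This paper makes three contributions. We first determine the number of solutions of the coupled equations (Theorem 1). The count is exact for generic systems with input and noise matrices of rank $n$, and asymptotically exact in the horizon for generic systems with fewer channels. The main difficulty is that the equations have poles along singular hypersurfaces. We overcome it by splitting each pole into two logarithmic ones without changing the count (Proposition 3). Then, for controllable systems, we bound the Morse index of each real solution and show that the sign of one determinant certifies the global optimality of a local minimizer (Theorem 2). The closest precedents are the results on quadratic functions over a sphere [13] and on linear functions over the orthogonal group [14]. Lastly, for invertible input matrices and nondegenerate noise, we show that the sign condition cannot be dropped, and we find the least generic number of real solutions (Theorem 3).

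Section II states the problem. The complex solutions are counted in Section III, and the real solutions are studied in Section IV. Section V contains examples. The two intersection-theoretic proofs are deferred to the Appendices.

## II. Problem Formulation

Consider the system
$$x_{k+1}=A_kx_k+B_ku_k+D_kw_k,\qquad k=0,\dots,N-1, \tag{1}$$
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$, and $w_k\in\mathbb R^q$. The noise $w_k$ has zero mean and identity covariance, and is independent of the past. Since the mean can be steered separately [5, Theorem 3], we take the initial and terminal means to be zero. A causal control is *admissible* if it takes the covariance from $\bar\Sigma_0$ at time $0$ to $\bar\Sigma_N$ at time $N$. Its cost is
$$J=\mathbb E\sum_{k=0}^{N-1}\big(x_k^{\mathsf T}Q_kx_k+u_k^{\mathsf T}R_ku_k\big). \tag{2}$$
We write $\Phi_A(k,l)=A_{k-1}\cdots A_l$, and similarly for other matrix sequences.

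**Assumption 1.** Each $A_k$ is invertible, $Q_k\succeq0$, $R_k\succ0$, $\bar\Sigma_0\succ0$, and $\bar\Sigma_N\succ D_{N-1}D_{N-1}^{\mathsf T}$.

**Assumption 2.** The columns of the matrices $\Phi_A(N,k+1)B_k$, $0\le k<N$, span $\mathbb R^n$.

**Assumption 3.** For $1\le k<N$, the range of $\Phi_A(N,k)D_{k-1}$ lies in the sum of the ranges of $\Phi_A(N,l+1)B_l$, $k\le l<N$.

These are the assumptions of [5]. Some of our results use the following condition, which together with Assumption 1 implies Assumptions 2 and 3.

**Assumption 4.** All $B_k$ and $D_k$ have rank $n$.

Let $G_k=B_kR_k^{-1}B_k^{\mathsf T}$ and $\bar A_k=(I+G_k\Pi_{k+1})^{-1}A_k$. The coupled equations of [5] are
$$\Pi_k=Q_k+A_k^{\mathsf T}\Pi_{k+1}\bar A_k, \tag{3a}$$
$$\Sigma_{k+1}=\bar A_k\Sigma_k\bar A_k^{\mathsf T}+D_kD_k^{\mathsf T}, \tag{3b}$$
$$\Sigma_0=\bar\Sigma_0,\qquad \Sigma_N=\bar\Sigma_N. \tag{3c}$$
A *solution* is a sequence of complex symmetric matrices that satisfies (3), with every $I+G_k\Pi_{k+1}$ invertible. Given $\Sigma_0=\bar\Sigma_0$, the matrix $\Pi_N$ determines all the others through (3a) and (3b). A solution is *simple* if the Jacobian of $\Pi_N\mapsto\Sigma_N$ is nonsingular there. The feedback $u_k=K_kx_k$ associated with a solution has gains
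$$K_k=-R_k^{-1}B_k^{\mathsf T}\Pi_{k+1}\bar A_k. \tag{4}$$

**Property 1.** For all $k$, $S_k\triangleq R_k+B_k^{\mathsf T}\Pi_{k+1}B_k\succ0$.

We use two results of [5]. Under Assumptions 1 and 2, the feedback of a real solution with Property 1 is optimal among all admissible controls [5, Proposition 1]. Under Assumptions 1–3, exactly one real solution has Property 1 [5, Theorem 1 and Proposition 5].

**Problem:** Find the number of solutions of (3) when Property 1 is not imposed, and determine how the real solutions are related to the minimization of (2).

## III. The Number of Solutions

Let $m=n(n+1)/2$. A *strict partition* is a possibly empty sequence of integers $\lambda=(\lambda_1,\dots,\lambda_r)$ with $n\ge\lambda_1>\dots>\lambda_r\ge1$. Let $\psi_\lambda$ be the coefficient of $y_1^{\lambda_1-1}\cdots y_r^{\lambda_r-1}$ in the power series
$$\prod_{a<b}(y_a-y_b)\Big/\prod_{a\le b}(1-y_a-y_b). \tag{5}$$
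These integers are the Lascoux coefficients, which also occur in [12].

Let $\sigma_j$ be the $j$th elementary symmetric polynomial in $t_1,\dots,t_n$, and let
$$\sigma_{i,j}=\sigma_i\sigma_j+2\sum_{l=1}^{j}(-1)^l\sigma_{i+l}\sigma_{j-l}.$$
Let $\sigma_\lambda$ be the Pfaffian of $(\sigma_{\lambda_a,\lambda_b})_{a<b}$, where a zero part is appended if $r$ is odd. We set $\psi_\emptyset=\sigma_\emptyset=1$. For a symmetric polynomial $P$ whose homogeneous part of degree $m$ is $P_m$, the expression
$$\int P\triangleq\sum_{\epsilon\in\{\pm1\}^n}\frac{P_m(\epsilon_1t_1,\dots,\epsilon_nt_n)}{\prod_{i\le j}(\epsilon_it_i+\epsilon_jt_j)} \tag{6}$$
is a constant. Define
$$\Psi\triangleq\sum_\lambda\psi_\lambda\sigma_\lambda,\qquad d(n,N)\triangleq\int\Psi^{2N+2}\prod_{i\le j}(1-t_i-t_j). \tag{7}$$

The main result is stated below. The word *generic* means outside a proper algebraic subset of the parameters in question, with the matrices at different times varying independently.

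**Theorem 1.** *Let Assumption 1 hold.*

*i) Equations (3) have at most $d(n,N)$ isolated solutions.*

*ii) Fix any $B_k,D_k,R_k,\bar\Sigma_0,\bar\Sigma_N$ such that Assumption 4 holds. Then, for generic $A_k$ and $Q_k$, equations (3) have exactly $d(n,N)$ solutions, and all of them are simple.*

*iii) For fixed $n$, the number $d(n,N)$ is a polynomial in $N$, and*
$$d(n,N)=\frac{(2N)^{m}}{1!!\,3!!\cdots(2n-1)!!}+O(N^{m-1}). \tag{8}$$
*For any $p,q\ge1$, the number of solutions for generic data is $d(n,N)-O(N^{m-1})$.*

*Remark 1.* In low dimensions, (7) gives
$$d(1,N)=2N,\qquad d(2,N)=\frac{4N(2N^2+1)}{3},$$
$$d(3,N)=\frac{8N}{45}\big(8N^5+12N^4+20N^3-15N^2+17N+3\big).$$

*Remark 2.* The map $\Pi_0\mapsto\Sigma_N$ is a homeomorphism on the real domain defined by Property 1 [5, Proposition 5]. For generic data with $p,q\ge n$, Theorem 1 shows that its degree as a rational map is $d(n,N)$. Part ii) also covers the matched case $D_kD_k^{\mathsf T}=B_kR_k^{-1}B_k^{\mathsf T}$ raised in [5, Remark 4]. For generic $A_k$ and $Q_k$, matching full-rank channels does not reduce the number of solutions.

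The proof has three steps. We first write (3) as the vanishing of a sum of $N+1$ one-forms on a compact manifold. We then count the zeros of such a sum in general position. Finally, we construct enough solutions when there are few inputs or noise channels.

### A. Reformulation on the Lagrangian Grassmannian

Let $\mathcal L$ be the manifold of Lagrangian subspaces of $\mathbb C^{2n}$. It has dimension $m$, and the symplectic group $\mathrm{Sp}=\mathrm{Sp}(2n,\mathbb C)$ acts transitively on it. A point $L$ is the range of a *frame* $\begin{bmatrix}X\\Y\end{bmatrix}$ of rank $n$ with $X^{\mathsf T}Y=Y^{\mathsf T}X$. On the open set $\mathcal U=\{\det X\neq0\}$, the symmetric matrix $\Pi=YX^{-1}$ is a coordinate. The cotangent bundle $E$ of $\mathcal L$ has fiber $\mathrm{Sym}^2L$ at $L$.

We recall the standard meaning of the symbols in (7); see [15]. The $t_i$ are the Chern roots of the dual tautological bundle, so $c(E)=\prod_{i\le j}(1-t_i-t_j)$. Formula (6) is integration over $\mathcal L$, written by torus localization. For an isotropic flag $V_1\subset\dots\subset V_n$, the class $\sigma_\lambda$ is that of the Schubert variety
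$$\{L:\ \dim(L\cap V_{n+1-\lambda_a})\ge a,\ \ a=1,\dots,r\}. \tag{9}$$
In particular, $\sigma_1$ is the class of the irreducible hypersurface $\mathcal L\setminus\mathcal U$. The degree of $\mathcal L$ is
$$\int\sigma_1^m=\frac{m!}{1!!\,3!!\cdots(2n-1)!!}. \tag{10}$$

In this section the data may be complex. As in [5], introduce the symplectic matrices
$$M_k=\begin{bmatrix}I&-G_k\\0&I\end{bmatrix}\begin{bmatrix}A_k&0\\0&A_k^{-\mathsf T}\end{bmatrix}\begin{bmatrix}I&0\\-Q_k&I\end{bmatrix}. \tag{11}$$
Let $\Phi_k=\Phi_M(k,0)$, and set
$$C_0=\bar\Sigma_0,\qquad C_k=D_{k-1}D_{k-1}^{\mathsf T}\ \ (0<k<N),\qquad C_N=D_{N-1}D_{N-1}^{\mathsf T}-\bar\Sigma_N.$$

**Proposition 1.** *The formula $\Pi_k=\Pi(\Phi_kL)$ identifies the solutions of (3) with the zeros of*
$$\omega=\sum_{k=0}^N\operatorname{trace}(C_k\,d\Pi_k) \tag{12}$$
*on $\bigcap_k\Phi_k^{-1}\mathcal U$. Simple solutions correspond to simple zeros.*

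*Proof.* By (11), $M_k^{-1}$ maps the graph of $\Pi_{k+1}$ to a point of $\mathcal U$ if and only if $I+G_k\Pi_{k+1}$ is invertible. The coordinate of that point is then given by (3a). Thus $\bigcap_k\Phi_k^{-1}\mathcal U$ parametrizes the trajectories of (3a). Differentiating (3a) gives $d\Pi_k=\bar A_k^{\mathsf T}\,d\Pi_{k+1}\,\bar A_k$. Hence
$$\omega=\operatorname{trace}\Big(\sum_{k=0}^N\Phi_{\bar A}(N,k)C_k\Phi_{\bar A}(N,k)^{\mathsf T}d\Pi_N\Big)=\operatorname{trace}\big((\Sigma_N-\bar\Sigma_N)\,d\Pi_N\big),$$
where $\Sigma_N$ is computed from (3b) with $\Sigma_0=\bar\Sigma_0$. ∎

### B. The Count in General Position

Let $\alpha$ be a regular one-form on a dense Zariski-open subset of $\mathcal L$. Let $\mathcal C(\alpha)\subset E\times\mathbb C$ be the closure of the set of points $(z\alpha(L),z)$, and let $\Lambda(\alpha)$ be the cycle cut out on $\mathcal C(\alpha)$ by $z=0$. Thus $\Lambda(\alpha)$ is the limit of the graph of $z\alpha$ as $z\to0$. It is a sum of $m$-dimensional cones in $E$. We write $s(\alpha)$ for the corresponding sum of their Segre classes [16, Chapter 4], viewed as a class on $\mathcal L$.

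Let $\mathscr P$ be a finite partition of $\mathcal L$ into smooth locally closed subvarieties. We call $\alpha$ *adapted* to $\mathscr P$ if its graph is closed in $E$ and $\Lambda(\alpha)$ is supported in the union of the conormal bundles of the pieces. Several partitions are *mutually transverse* if, at each point, the conormal spaces of the pieces through that point are linearly independent.

Limits of graphs are used in this way in [17], and the next result is an analogue of the transversality formula of [18].

**Proposition 2.** *Let $\alpha_0,\dots,\alpha_N$ be adapted to mutually transverse partitions, and let $\alpha=\sum_k\alpha_k$ on the intersection of their domains. Then $s(\alpha)=\prod_ks(\alpha_k)$. If all zeros of $\alpha$ are simple, their number is $\int c(E)s(\alpha)$.*

*Proof.* See Appendix A. ∎

The main computation concerns a single term of (12).

**Proposition 3.** *The form $\eta_0=\operatorname{trace}(d\Pi)$ on $\mathcal U$ is adapted to a partition $\mathscr P_0$, and $s(\eta_0)=\Psi^2$.*

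*Proof.* See Appendix B. ∎

*Proof of Theorem 1, i) and ii).* For invertible $P$ and symmetric $Z$, let
$$\gamma(P)=\begin{bmatrix}P^{-1}&0\\0&P^{\mathsf T}\end{bmatrix},\qquad\Theta(Z)=\begin{bmatrix}I&0\\Z&I\end{bmatrix}.$$
These matrices act on $\mathcal U$ by $\Pi\mapsto P^{\mathsf T}\Pi P$ and $\Pi\mapsto\Pi+Z$, respectively. Therefore,
$$(\gamma(P)\Theta(Z))^*\eta_0=\operatorname{trace}(PP^{\mathsf T}d\Pi). \tag{13}$$

For $g=(g_0,\dots,g_N)\in\mathrm{Sp}^{N+1}$, let $\omega_g=\sum_kg_k^*\eta_0$. Kleiman's theorem [19] states that general translates of smooth subvarieties of a complex homogeneous space meet transversally. Hence the partitions $g_k^{-1}\mathscr P_0$ are mutually transverse for generic $g$.

The zeros of $\omega_g$ are also simple for generic $g$. To see this, replace $g_N$ by $\gamma(P)g_N$. In the coordinate $\Pi(g_NL)$, the zeros are then the preimages of $-PP^{\mathsf T}$ under a map that does not depend on $P$. By Sard's theorem, they are simple for a dense set of $P$. The set of $g$ with a non-simple zero is constructible and has dense complement in the usual topology, so it lies in a proper subvariety.

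Since $\mathrm{Sp}$ is connected, $s(g_k^*\eta_0)=s(\eta_0)$. Propositions 2 and 3 now give a dense Zariski-open set $\mathcal G\subset\mathrm{Sp}^{N+1}$ on which $\omega_g$ has exactly $\int c(E)\Psi^{2N+2}=d(n,N)$ zeros, all simple.

Next, fix nonsingular symmetric matrices $G_k$ and $C_k=P_kP_k^{\mathsf T}$, with $P_k$ complex. This covers the data of ii). For $h\in\mathrm{Sp}$ and symmetric $Z_1,\dots,Z_N$, put $Z_0=0$ and
$$g_k=\gamma(P_k)\,\Theta(Z_k)\,\Phi_k\,h.$$
By (13), $\omega_g=h^*\omega$. The tuple $g$ determines $h$ and the matrices
$$\Theta(Z_{k+1})M_k\Theta(-Z_k)=\begin{bmatrix}A_k+G_kA_k^{-\mathsf T}(Q_k+Z_k)&-G_kA_k^{-\mathsf T}\\ *&(I-Z_{k+1}G_k)A_k^{-\mathsf T}\end{bmatrix}.$$
Since $G_k$ is invertible, these determine all $A_k$, $Z_k$, and $Q_k$. Thus $(h,A,Q,Z)\mapsto g$ is an injective morphism between irreducible varieties of the same dimension, $(N+1)(2n^2+n)$, and so it is dominant. The preimage of $\mathcal G$ is a nonempty Zariski-open set, and so is its projection to the variables $(A,Q)$. Together with Proposition 1, this proves ii).

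Finally, (3) is a system of $m$ holomorphic equations in the $m$ entries of $\Pi_N$. Each isolated solution therefore has a solution nearby after any sufficiently small perturbation of $(A_k,G_k,Q_k,C_k)$. We have just shown that the complex parameters with exactly $d(n,N)$ solutions are dense. This proves i). ∎

### C. Fewer Inputs or Noise Channels

*Proof of Theorem 1, iii).* We have $\Psi=1+\sigma_1+\cdots$, and classes of degree greater than $m$ vanish. Hence
$$\Psi^{2N+2}=\sum_{j=0}^m\binom{2N+2}{j}(\Psi-1)^j.$$
Polynomiality and (8) follow from this identity and (10).

For generic data, all solutions are simple by Sard's theorem applied to $\bar\Sigma_N$, so there are at most $d(n,N)$ of them. Simple solutions persist under perturbation. It therefore suffices to find one complex instance with $d(n,N)-O(N^{m-1})$ simple solutions.

Let $H_k=\Phi_k^{-1}(\mathcal L\setminus\mathcal U)$. Call a set $\mathcal I\subset\{1,\dots,N-1\}$ *sparse* if it has $m$ elements and any two of them are at least $2n$ apart. There are $N^m/m!-O(N^{m-1})$ sparse sets.

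Even when $p=1$, a product of $n$ or more consecutive matrices $M_k$ ranges over a dense subset of $\mathrm{Sp}$. Indeed, take $A_k=I$ and $Q_k=0$ in all but the earliest factor. The product then has the form (11) with $G_k$ replaced by $\sum_kG_k$, and this sum can be any complex symmetric matrix.

It follows from Kleiman's theorem that, for generic $A_k,B_k,Q_k$ and each sparse $\mathcal I$, the hypersurfaces $H_i$, $i\in\mathcal I$, meet transversally in $\int\sigma_1^m$ points. At each such point, the upper block $X_i$ of a frame of $\Phi_iL$ has corank one.

None of these points lies on an $H_j$ with $j\notin\mathcal I$. If $j$ is at distance at least $n$ from $\mathcal I$, this follows directly from Kleiman's theorem. Otherwise, $|i-j|<n$ for some $i\in\mathcal I$. The irreducible hypersurfaces $H_i$ and $H_j$ are generically distinct, so $H_i\cap H_j$ has codimension at least two. With the data between times $i$ and $j$ fixed, the other $m-1$ hypersurfaces are still general translates. The total intersection is therefore empty.

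Near one of these points, the functions $\tau_i=\det X_i$, $i\in\mathcal I$, are local coordinates. Moreover,
$$\operatorname{trace}(C_i\Pi_i)=a_i/\tau_i,\qquad a_i=\operatorname{trace}(C_iY_i\operatorname{adj}X_i).$$
The symmetric matrix $Y_i\operatorname{adj}X_i$ is nonzero at the point, because $Y_i$ is injective on $\ker X_i$. Hence $a_i(0)\ne0$ for generic $D_{i-1}$.

Now replace every $D_k$ by $\varepsilon D_k$. Then $\omega=d\phi$, where
$$\phi=\phi_0+\varepsilon^2\Big(\sum_{i\in\mathcal I}\frac{a_i}{\tau_i}+\phi_1\Big),\qquad\phi_0=\operatorname{trace}(\bar\Sigma_0\Pi_0-\bar\Sigma_N\Pi_N),$$
and $\phi_0,\phi_1$ are regular at the point. For generic $\bar\Sigma_N$, all the derivatives $b_i=\partial\phi_0/\partial\tau_i(0)$ are nonzero. With $\tau=\varepsilon v$, we have
$$\varepsilon^{-1}\big(\phi-\phi_0(0)\big)\to\sum_{i\in\mathcal I}\Big(b_iv_i+\frac{a_i(0)}{v_i}\Big)\qquad\text{as }\varepsilon\to0,$$
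locally uniformly on $(\mathbb C\setminus\{0\})^m$. The limit has $2^m$ nondegenerate critical points, and they persist for small $\varepsilon$.

Different sparse sets give different intersection points. We obtain at least $2^m\big(\int\sigma_1^m\big)\big(N^m/m!-O(N^{m-1})\big)$ simple solutions, which agrees with (8). ∎

## IV. Real Solutions and Local Minimizers

For a real gain sequence $K=(K_0,\dots,K_{N-1})$, let $F_k=A_k+B_kK_k$. The covariances satisfy $\Sigma_{k+1}=F_k\Sigma_kF_k^{\mathsf T}+D_kD_k^{\mathsf T}$, with $\Sigma_0=\bar\Sigma_0$. Define
$$\mathcal K\triangleq\{K:\Sigma_N(K)=\bar\Sigma_N\},\qquad\theta(K)\triangleq\frac{\det\Phi_F(N,0)}{\det\Phi_A(N,0)}.$$
For a real solution of (3), let $\nu$ be the total number of negative eigenvalues of $S_0,\dots,S_{N-1}$. These matrices are nonsingular, so Property 1 says that $\nu=0$.

### A. A Determinant Test for Global Optimality

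**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*i) The set $\{K\in\mathcal K:\theta(K)\neq0\}$ is a smooth manifold. Formula (4) is a bijection from the real solutions of (3) onto the stationary points of $J$ on this manifold.*

*ii) At such a point, $\theta$ has the sign $(-1)^\nu$. With $\rho=\min(\nu,n)$, the Morse index lies between $\binom\rho2+n(\nu-\rho)$ and $n\nu$.*

*iii) A local minimizer of $J$ on $\mathcal K$ with $\theta>0$ is optimal among all admissible controls. If Assumption 3 also holds, then a local minimizer is globally optimal if and only if $\theta>0$.*

*Proof.* If $\theta(K)\ne0$, then all $F_k$ are invertible and all $\Sigma_k\succ0$. With $\Xi_k=\Phi_F(N,k+1)B_k$, the derivative of $K\mapsto\Sigma_N$ is
$$\mathcal D(\Delta)=\sum_k\Xi_k\Delta_k\Sigma_k\Phi_F(N,k)^{\mathsf T}+\text{transpose}. \tag{14}$$
Feedback preserves controllability, so the columns of the $\Xi_k$ span $\mathbb R^n$. Since each $\Sigma_k\Phi_F(N,k)^{\mathsf T}$ is invertible, $\mathcal D$ is onto. This proves the first claim in i). It also shows that $K$ is stationary if and only if it is a critical point of $\tilde J=J+\operatorname{trace}(\Pi_N\Sigma_N)$ for some symmetric $\Pi_N$, which is then unique.

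Given any $K$ and $\Pi_N$, define
$$\Pi_k=Q_k+K_k^{\mathsf T}R_kK_k+F_k^{\mathsf T}\Pi_{k+1}F_k,\qquad\Gamma_k=R_kK_k+B_k^{\mathsf T}\Pi_{k+1}F_k. \tag{15}$$
Let primes refer to another gain sequence $K'=K+\Delta$. Then
$$Q_k+K_k'^{\mathsf T}R_kK_k'+F_k'^{\mathsf T}\Pi_{k+1}F_k'-\Pi_k=\Delta_k^{\mathsf T}\Gamma_k+\Gamma_k^{\mathsf T}\Delta_k+\Delta_k^{\mathsf T}S_k\Delta_k.$$
Multiplying by $\Sigma_k'$, taking traces, and summing gives the usual cost difference identity (compare [20]),
$$\tilde J(K')-\tilde J(K)=\sum_k\operatorname{trace}\big((2\Delta_k^{\mathsf T}\Gamma_k+\Delta_k^{\mathsf T}S_k\Delta_k)\Sigma_k'\big). \tag{16}$$
Since $\Sigma_k\succ0$, the point $K$ is critical for $\tilde J$ if and only if all $\Gamma_k=0$. In that case $(I+G_k\Pi_{k+1})F_k=A_k$. Hence $F_k=\bar A_k$, formula (4) holds, and (15) reduces to (3a). Conversely, a real solution and its gains (4) satisfy (15) with $F_k=\bar A_k$ and $\Gamma_k=0$. This proves i).

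The sign of $\theta$ follows from $\det\bar A_k/\det A_k=\det R_k/\det S_k$. By (16), the Hessian of $J$ on the manifold is twice the restriction to $\ker\mathcal D$ of
$$\mathcal H(\Delta)=\sum_k\operatorname{trace}(\Delta_k^{\mathsf T}S_k\Delta_k\Sigma_k).$$
On the space of all $\Delta$, this form is nondegenerate and has index $n\nu$. This gives the upper bound in ii).

For the lower bound, let the columns of $N_k$ be a basis of the negative spectral subspace of $S_k$. The form $\mathcal H$ is negative definite on the $n\nu$-dimensional space
$$\mathcal N=\{\Delta:\ \operatorname{range}\Delta_k\subset\operatorname{range}N_k\text{ for all }k\}.$$
The matrix $[\Xi_0N_0\ \cdots\ \Xi_{N-1}N_{N-1}]$ has rank at most $\rho$. By (14), every quadratic form in $\mathcal D(\mathcal N)$ vanishes on the orthogonal complement of its range. Therefore,
$$\dim\mathcal D(\mathcal N)\le m-\binom{n-\rho+1}{2}=n\rho-\binom\rho2.$$
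It follows that $\dim(\mathcal N\cap\ker\mathcal D)\ge n(\nu-\rho)+\binom\rho2$, which proves ii).

This lower bound is positive whenever $\nu\ge2$. At a local minimizer with $\theta>0$, the number $\nu$ is thus even and at most one. Hence Property 1 holds, and the feedback is optimal by [5, Proposition 1].

Finally, under Assumption 3, a solution with $\nu=0$ exists. Let $K$ be its gain sequence, so that $\theta(K)>0$. If $K'\in\mathcal K$ has the same cost, then (16) gives $\Delta_k\Sigma'_k=0$ for all $k$. By induction, $\Sigma_k'=\Sigma_k\succ0$ and $\Delta_k=0$. Thus $K$ is the only global minimizer in $\mathcal K$. ∎

*Remark 3.* The test in iii) uses neither the cost matrices nor a multiplier. The proof also shows that, at every non-optimal stationary point with $\theta>0$, the Hessian has a negative eigenvalue.

### B. Existence of Other Real Solutions

**Theorem 3.** *Let Assumptions 1 and 4 hold, with $p=n$.*

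*i) The cost $J$ has a local minimizer on $\mathcal K$ that is not global.*

*ii) If all real solutions of (3) are simple, then there are at least $2^n$ of them.*

*iii) For generic $T\succ0$ and all sufficiently small $\varepsilon>0$, the target $\bar\Sigma_N=D_{N-1}D_{N-1}^{\mathsf T}+\varepsilon^2T$ gives exactly $2^n$ real solutions, all simple.*

*Proof.* The matrices $\Sigma_0,\dots,\Sigma_{N-1}$ have a positive definite lower bound that does not depend on $K$. Hence $J\ge c\sum_k\|K_k\|^2$ for some $c>0$. A point of $\mathcal K$ is specified by arbitrary $F_0,\dots,F_{N-2}$ and an orthogonal matrix $O$, through
$$F_{N-1}=(\bar\Sigma_N-D_{N-1}D_{N-1}^{\mathsf T})^{1/2}\,O\,\Sigma_{N-1}^{-1/2}.$$
Thus $\mathcal K$ is diffeomorphic to $\mathbb R^{n^2(N-1)}\times O(n)$.

The term $k=N-1$ of (14) is onto at every point of $\mathcal K$. As in the proof of Theorem 2, every stationary point then satisfies $\Gamma_k=0$ and $(I+G_k\Pi_{k+1})F_k=A_k$. In particular, $\theta\ne0$ there, so every stationary point on $\mathcal K$ comes from a real solution.

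The cost attains its minimum on the component of $\mathcal K$ where $\det F_{N-1}/\det A_{N-1}<0$. At this minimizer $\det S_{N-1}<0$, so $\nu=1$ by Theorem 2 ii). Then $\theta<0$, and Theorem 2 iii) gives i).

For ii), differentiate the equation $\nabla\tilde J=0$ with respect to $\Pi_N$. This shows that the Jacobian of $\Pi_N\mapsto\Sigma_N$ is $-\tfrac12\mathcal D\mathcal H^{-1}\mathcal D^*$. It is nonsingular if and only if $\mathcal H$ is nondegenerate on $\ker\mathcal D$. Hence $J$ is a proper Morse function on $\mathcal K$ that is bounded below. The mod 2 Betti numbers of $O(n)$ sum to $2^n$ [21, Section 3.D], and the Morse inequalities give ii).

For iii), omit the index $N-1$ from $A$, $G$, and $Q$, and use the unknown $W=(G^{-1}+\Pi_N)^{-1}$. Then
$$\bar A_{N-1}=WG^{-1}A,\qquad\Pi_{N-1}=Q+A^{\mathsf T}(G^{-1}-G^{-1}WG^{-1})A.$$
The terminal condition becomes
$$W\,P(W)\,W=\varepsilon^2T,\qquad P(W)=G^{-1}A\,\Sigma_{N-1}A^{\mathsf T}G^{-1}.$$
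The rational function $P$ is regular at $W=0$, because $\Pi_{N-1}\succ0$ there. At real solutions, $P(W)$ has a fixed positive definite lower bound. Hence $V=W/\varepsilon$ is bounded, and its limit points as $\varepsilon\to0$ satisfy $VP(0)V=T$.

This equation says that $P(0)^{1/2}VP(0)^{1/2}$ is a symmetric square root of $P(0)^{1/2}TP(0)^{1/2}$. For generic $T$, the latter matrix has distinct eigenvalues. It then has exactly $2^n$ symmetric square roots, all real, invertible, and simple. The implicit function theorem completes the proof. ∎

## V. Examples

We first evaluate (7) for $n=2$. With $h=\sigma_1$, the cohomology of $\mathcal L$ satisfies $\sigma_2=h^2/2$, $\sigma_{2,1}=h^3/2$, and $\int h^3=2$. From (5), $\Psi=1+\sigma_1+2\sigma_2+\sigma_{2,1}$. Thus $d(2,N)$ is twice the coefficient of $h^3$ in
$$(1-3h+4h^2-2h^3)\big(1+h+h^2+\tfrac12h^3\big)^{2N+2}.$$
For $n=3$, formula (5) gives
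$$\Psi=1+\sigma_1+2\sigma_2+4\sigma_3+\sigma_{2,1}+3\sigma_{3,1}+3\sigma_{3,2}+\sigma_{3,2,1}.$$
Expanding (7) yields the polynomials of Remark 1, whose first values are as follows.

| | $N=1$ | $N=2$ | $N=3$ | $N=4$ |
|---|---|---|---|---|
| $n=1$ | 2 | 4 | 6 | 8 |
| $n=2$ | 4 | 24 | 76 | 176 |
| $n=3$ | 8 | 208 | 1800 | 8800 |

The first column counts the $2^n$ branches of a matrix square root, as expected for a single step.

Next, let $n=1$, $N=2$, $A_k=B_k=D_k=R_k=1$, $Q_k=0$, $\bar\Sigma_0=4$, and $\bar\Sigma_2=157/4$. With $y=S_0$, equation (3a) gives $F_0=1/y$ and $F_1=2-y$. The terminal condition $(2-y)^2(1+4/y^2)=153/4$ factors as
$$(2y-1)(y-8)(2y^2+9y+8)=0,$$
and the cost is $J=(y-1)^2(1+8/y^2)$. All four solutions are real.

| $y$ | $(F_0,F_1)$ | sign of $\theta$ | $J$ | type on $\mathcal K$ |
|---|---|---|---|---|
| $1/2$ | $(2,\ 1.5)$ | $+$ | 8.25 | global minimum |
| $(-9+\sqrt{17})/4$ | $(-0.820,\ 3.219)$ | $-$ | 31.43 | local minimum |
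| $(-9-\sqrt{17})/4$ | $(-0.305,\ 5.281)$ | $-$ | 31.95 | local maximum |
| $8$ | $(0.125,\ -6)$ | $-$ | 55.125 | local minimum |

There are three local minimizers, and the sign of $\theta$ identifies the global one.

## VI. Concluding Remarks

For generic systems with input and noise matrices of rank $n$, the optimal solution of the covariance steering equations is one of exactly $d(n,N)$ complex solutions. For controllable systems, the real solutions are stationary feedback gains, and a local minimizer is globally optimal if the closed loop has the same orientation as the open loop.

Several questions remain open. When $p<n$ or $q<n$, we have determined only the leading term of the generic count, and for time-invariant systems we have only the upper bound. We do not know the largest possible number of real solutions. Theorem 2 certifies a local minimizer once it has been found, but it does not guarantee that a descent method stays in the region $\theta>0$.

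## Appendix A

This appendix proves Proposition 2. We begin with a standard description of Segre classes; see also [22].

Let $F$ be a vector bundle of rank $\varrho$ on $\mathcal L$, and let $Z$ be an $m$-dimensional conic cycle in $F$. Its equivariant class for the scaling action on the fibers has the form $\sum_{j=0}^{\varrho}\beta_j\hbar^{\varrho-j}$, where $\beta_j$ is a class of codimension $j$ on $\mathcal L$. Then
$$\sum_j\beta_j=c(F)\,s(Z). \tag{17}$$
Indeed, let $\pi:\mathbb P(F\oplus1)\to\mathcal L$ be the projection, and let $\zeta=c_1(\mathcal O(1))$. The class of $\mathbb P(Z\oplus1)$ is $\sum_j\beta_j\zeta^{\varrho-j}$. By definition, $s(Z)$ is the push-forward of this class multiplied by $(1-\zeta)^{-1}$. Since $\pi_*\big(\zeta^i/(1-\zeta)\big)=c(F)^{-1}$ for $0\le i\le\varrho$, we obtain (17).

*Proof of Proposition 2.* Let $F=E^{\oplus(N+1)}$. Let $\mathcal W\subset F\times\mathbb C$ be the set of $(\xi_0,\dots,\xi_N,z)$ such that $(\xi_k,z)\in\mathcal C(\alpha_k)$ for all $k$. It is the intersection of $N+1$ subvarieties of codimension $m$ in a smooth variety of dimension $(N+2)m+1$. Hence each of its components has dimension at least $m+1$.

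Since the graphs are closed, the part of $\mathcal W$ with $z\ne0$ is given by the transverse equations $\xi_k=z\alpha_k(L)$, with $L$ in the common domain. This part is irreducible of dimension $m+1$. The part with $z=0$ lies in a finite union of direct sums of conormal bundles, taken over transverse intersections of pieces. Its dimension is therefore at most $m$, and it contains no component of $\mathcal W$.

Consequently, $\mathcal W$ is irreducible and the intersection is proper, with multiplicity one. Restricting to $z=0$ gives the identity of cycles
$$\Lambda_\times\triangleq\mathcal W\cdot\{z=0\}=\prod_k\mathrm{pr}_k^*\Lambda(\alpha_k), \tag{18}$$
where the product is a proper intersection in $F$. Equivariant classes multiply under proper intersection, and $c(F)=c(E)^{N+1}$. By (17), $s(\Lambda_\times)=\prod_ks(\alpha_k)$.

Consider the addition map $a(\xi_0,\dots,\xi_N,z)=(\sum_k\xi_k,z)$. By mutual transversality, its kernel meets the cone $\mathcal W$ only in the zero section. Hence $a$ is finite on $\mathcal W$, and it maps $\mathcal W$ birationally onto $\mathcal C(\alpha)$. At $z=1$, this shows that the graph of $\alpha$ is closed. At $z=0$, the projection formula gives
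$$\Lambda(\alpha)=a_*\Lambda_\times. \tag{19}$$
The map $a$ induces a morphism $\mathbb P(\Lambda_\times\oplus1)\to\mathbb P(E\oplus1)$ that pulls $\mathcal O(1)$ back to $\mathcal O(1)$. Therefore $s(\alpha)=s(\Lambda_\times)=\prod_ks(\alpha_k)$.

Finally, $\mathcal C(\alpha)$ is a rational equivalence in $E$ between the graph of $\alpha$ and $\Lambda(\alpha)$. The zero section is compact, so the two cycles have the same intersection number with it. For the graph, this is the number of zeros of $\alpha$. For $\Lambda(\alpha)$, it is obtained by setting $\hbar=0$ in the equivariant class. By (17), it equals $\int c(E)s(\alpha)$. ∎

*Remark 4.* The cycle $\Lambda(\alpha)$ is determined locally on $\mathcal L$. Adding a form $\beta$ without poles does not change it, because $(\xi,z)\mapsto(\xi+z\beta,z)$ is the identity at $z=0$. Identities (18) and (19) are also local. Thus the product formula remains valid when each summand is defined only locally, up to forms without poles.

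## Appendix B

This appendix proves Proposition 3. We deform $\eta_0$ through the family
$$\eta_\varepsilon=\operatorname{trace}\big((I+\varepsilon\Pi)^{-1}d\Pi\big).$$
For $\varepsilon\ne0$, this form is $\varepsilon^{-1}d\log\det(I+\varepsilon\Pi)$. The deformation is the classical confluence of two logarithmic singularities. The same passage between a trace and a log-determinant relates quadratic and exponential-quadratic costs [23].

We first treat one logarithmic pole. Let $L_0=\{0\}\times\mathbb C^n$. The form $d\log\det X$ depends on a local frame, but only up to a form without poles, so Remark 4 applies to it.

**Lemma 1.** *The form $d\log\det X$ is adapted to the partition of $\mathcal L$ by $r=\dim(L\cap L_0)$, and $s(d\log\det X)=\Psi$.*

*Proof.* For a fixed symmetric $Z$, the frames $X=P$, $Y=I+ZP$, with $P$ symmetric, form a chart. These charts cover $\mathcal L$. In each of them, $L\cap L_0$ corresponds to $\ker P$, and the form is $\operatorname{trace}(P^{-1}dP)$.

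Represent covectors by symmetric matrices $\xi$. Then $\mathcal C(d\log\det X)$ lies in $\{\xi P=zI\}$. For $z=1$, this shows that the graph is closed. For $z=0$, the equation $\xi P=0$ defines the union of the conormal bundles $\mathcal T_r$ of the pieces. The fiber of $\mathcal T_r$ at $L$ is $\mathrm{Sym}^2(L\cap L_0)$.

To find the multiplicities, split the matrices into blocks of sizes $n-r$ and $r$. Where $P_{11}$ and $\xi_{22}$ are invertible, put $V=P_{11}^{-1}P_{12}$. There, $\xi P=zI$ is equivalent to
$$P_{22}=P_{12}^{\mathsf T}V+z\xi_{22}^{-1},\qquad\xi_{12}=-V\xi_{22},\qquad\xi_{11}=zP_{11}^{-1}+V\xi_{22}V^{\mathsf T}.$$
Thus $P_{11},P_{12},\xi_{22},z$ are coordinates on a smooth open subset of $\mathcal C(d\log\det X)$, and $z=0$ cuts out an open subset of $\mathcal T_r$. Hence
$$\Lambda(d\log\det X)=\sum_{r=0}^n[\overline{\mathcal T}_r].$$

Let $\mathcal Y_r$ be the smooth variety of pairs $(W,L)$ with $W\subset L\cap L_0$ and $\dim W=r$, and let $\pi$ be its projection to $\mathcal L$. The bundle $\mathrm{Sym}^2W$ on $\mathcal Y_r$ maps birationally onto $\overline{\mathcal T}_r$, by a map that is linear and injective on fibers. If $y_1,\dots,y_r$ are the Chern roots of $W^*$, it follows that
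$$s(\overline{\mathcal T}_r)=\pi_*\,c(\mathrm{Sym}^2W)^{-1}=\pi_*\prod_{a\le b}(1-y_a-y_b)^{-1}.$$
Expand the product in Schur polynomials $s_\mu(y)$. By (5) and the bialternant formula, the coefficient of $s_\mu$ is $\psi_\lambda$, where $\lambda_a=\mu_a+r+1-a$. The class $s_\mu(y)$ vanishes if $\lambda_1>n$.

For $\lambda_1\le n$, choose a flag with $V_n=L_0$. The variety $\mathcal Y_r$ is a fiber bundle over the Grassmannian of $r$-planes in $L_0$. The class $s_\mu(y)$ is that of the preimage of the Schubert variety
$$\{W:\dim(W\cap V_{n+1-\lambda_a})\ge a,\ a=1,\dots,r\}.$$
The projection $\pi$ maps this preimage onto (9). It does so birationally, because $\dim(L\cap L_0)=r$ at a general point of (9). Hence $\pi_*s_\mu(y)=\sigma_\lambda$. Summing over $\mu$ and $r$ gives $\Psi$. ∎

The next result shows that the Segre class is unchanged when the two poles merge.

**Lemma 2.** *The form $\eta_0$ is adapted to a partition $\mathscr P_0$, and $s(\eta_0)=s(\eta_1)$.*

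*Proof.* Consider the group of symplectic maps
$$(x,y)\mapsto\big(Ox,\,O(y+Zx)\big),\qquad O\in O(n,\mathbb C),\quad Z=Z^{\mathsf T},$$
and let $\mathscr P_0$ be the partition of $\mathcal L$ into its orbits. A Lagrangian subspace is determined by the range of $X$ and a symmetric bilinear form on that range. The matrices $Z$ act transitively on these forms. By Witt's theorem, $O(n,\mathbb C)$ has finitely many orbits on the subspaces of $\mathbb C^n$. Thus $\mathscr P_0$ is finite.

Given a frame, a tangent vector is represented by the symmetric matrix $X^{\mathsf T}\dot Y-Y^{\mathsf T}\dot X$, which equals $X^{\mathsf T}\dot\Pi X$ on $\mathcal U$. A covector is represented by a symmetric matrix $\xi$, with the trace pairing. The matrices $X\xi X^{\mathsf T}$ and $Y\xi X^{\mathsf T}$ do not depend on the frame, so they are regular functions on $E$. The covector $z\eta_\varepsilon(L)$ is $\xi=zX^{-1}(I+\varepsilon\Pi)^{-1}X^{-\mathsf T}$. It satisfies
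$$(X+\varepsilon Y)\,\xi X^{\mathsf T}=zI,\qquad Y\xi X^{\mathsf T}=X\xi Y^{\mathsf T}. \tag{20}$$

Let $\mathcal Z\subset E\times\mathbb C^2$ be the closure of the set of points $(z\eta_\varepsilon(L),z,\varepsilon)$. It is irreducible of dimension $m+2$, and (20) holds on it. Where $z\neq0$, the first equation forces $X$ and $X+\varepsilon Y$ to be invertible. This part of $\mathcal Z$ is therefore a graph over an open subset of $\mathcal L\times\mathbb C^2$. In particular, $\eta_0$ has a closed graph.

Now let $z=\varepsilon=0$. The tangent vectors to an orbit are given by $\dot X=\Omega X$ and $\dot Y=\Omega Y+ZX$, with $\Omega$ skew-symmetric and $Z$ symmetric. Their pairing with $\xi$ is
$$\operatorname{trace}(Z\,X\xi X^{\mathsf T})+\operatorname{trace}\big(\Omega\,(Y\xi X^{\mathsf T}-X\xi Y^{\mathsf T})\big),$$
which vanishes by (20). Hence $\mathcal Z\cap\{z=\varepsilon=0\}$ lies in the union of the conormal bundles of the orbits. This proves that $\eta_0$ is adapted to $\mathscr P_0$. It also shows that this set has dimension at most $m$.

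The divisor $\{\varepsilon=0\}$ on $\mathcal Z$ has pure dimension $m+1$, so it has no component in $\{z=0\}$. It is reduced where $z\ne0$, and therefore it equals $\mathcal C(\eta_0)$ as a cycle.

For $\varepsilon\ne0$, the automorphism $(X,Y)\mapsto(X,\varepsilon Y)$ of $\mathcal L$ pulls $\eta_1$ back to $\varepsilon\eta_\varepsilon$. Thus $\mathcal Z$ is a trivial family over $\varepsilon\ne0$, and the divisor $\{\varepsilon=1\}$ equals $\mathcal C(\eta_1)$.

The function $\varepsilon$ is invariant under the scaling of $(\xi,z)$. Hence $\mathcal C(\eta_0)$ and $\mathcal C(\eta_1)$ have the same equivariant class. Restricting to $z=0$ and using (17) gives $s(\eta_0)=s(\eta_1)$. ∎

*Proof of Proposition 3.* By Lemma 2, it remains to compute $s(\eta_1)$. In any local frame,
$$\eta_1=d\log\det(X+Y)-d\log\det X.$$
A change of sign does not affect $\Lambda$, and the first term is the pull-back of $d\log\det X$ by the symplectic map $(x,y)\mapsto(x+y,y)$. By Lemma 1, each term has Segre class $\Psi$.

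The conormal spaces of the two partitions at $L$ are $\mathrm{Sym}^2(L\cap L_1)$ and $\mathrm{Sym}^2(L\cap L_0)$, where $L_1=\{(x,y):x+y=0\}$. They are linearly independent, because $L_0\cap L_1=\{0\}$. Proposition 2 and Remark 4 give $s(\eta_1)=\Psi^2$. ∎
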